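# Strongly convex control problems with independent state constraints of any order need only polylogarithmically many constraint-free problems

Claude

*Autonomous unpublished manuscript*

**Abstract—** We bound the number of constraint-free problems needed to solve a state-constrained optimal control problem when nothing is known about its contact set. The dynamics is linear, time-varying and of any dimension, and the cost is smooth and strongly convex. Simple bounds are placed on outputs of arbitrary order, on which the controls act independently. The controls are not bounded, and a strictly admissible trajectory is given. If the bounds are imposed at $N$ arbitrary instants, accuracy $\varepsilon$ is reached with $O(\log^5N\,\log^2(N/\varepsilon))$ constraint-free linear-quadratic problems, whereas the standard interior point bound grows like $\sqrt N$. For Hölder bounds imposed at all times, $O(\log^7(1/\varepsilon))$ problems suffice. Neither strict complementarity nor a finite number of junctions is required.

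## I. INTRODUCTION

Without inequality constraints, a linear-quadratic control problem is solved by one Riccati sweep. It is natural to measure the difficulty of a state constraint by the number of sweeps that it costs. Two families of methods bear on this question.

Indirect and multiple-arc methods are fast once the succession of free and constrained arcs is known ([3], [4]), but this succession can be infinite for third-order constraints [5]. The SCOP algorithm of Rousseau, Tran and Sinoquet [1] does without such knowledge. It pins a scalar state at its worst violation and solves a new constraint-free problem on a shorter horizon. Convergence to the first junction is proved in [1] for two models, and the scope of the approach is left open. Van Keulen et al. [2] recover the whole trajectory by recursive splitting, again for a scalar state. For a sampled rope, the taut string algorithm is exact in linear time [6].

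Direct methods impose the constraints at $N$ instants. An interior point iteration is then one sweep [7], and the classical theory gives about $\sqrt N\log(1/\varepsilon)$ iterations [8]. Lee and Sidford [9] replace $N$ by the rank of the constraints, which is of order $N$ here. Vladu [10] obtains $N^{1/3}$ for symmetric M-matrices, a structure that is lost for constraints of order two or more. The algorithms of [11], [12] achieve nearly linear total work on banded problems, but still make about $\sqrt N$ successive iterations. Barrier methods are also known to converge in function space [13]. To our knowledge, no polylogarithmic iteration bound was available for constraints of order two or more without assumptions on the solution.

This paper proves such a bound, for every order and every state dimension, under hypotheses (H1)–(H3) below (Theorems 5.1 and 6.1). We keep the program of [1], but replace the pin by a spring at each instant. Each spring is tuned according to the share that it carries of a load applied at its own position.

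These shares are leverage scores. Their use as barrier weights is due to Vaidya [14] and to Lee and Sidford [9]. Our centrality condition is adapted from van den Brand, Lee, Sidford and Song [15], and the two-phase start is classical [8]. The new ingredient is a localization estimate: whatever the stiffnesses and the instants, the effect of a load decays exponentially in the *cumulated leverage* of the springs that it crosses. For rigid knots, this is the familiar decay of splines [16]. The estimate lets us replace the global norm of [9] by a local one, and this removes the factor $\sqrt N$.

## II. DESCRIPTION OF THE METHOD

### A. Statement of the problem

Given $\mathcal T\subset[0,1]$, consider

$$(\mathscr P)\qquad \min_{u\in L^2(0,1;\mathbb R^m)}\ \int_0^1L(x(t),u(t),t)\,dt+\Phi(x(1))\tag{1}$$

subject to

$$\dot x=A(t)x+B(t)u,\qquad x(0)=0,\tag{2a}$$
$$-b_j^-(t)\le y_j(t)\le b_j^+(t),\qquad t\in\mathcal T,\tag{2b}$$

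where $x(t)\in\mathbb R^d$ and $y_j=a_j(t)x$, $1\le j\le p$, are scalar outputs. The matrices $A$ and $B$ are bounded and measurable. We make three assumptions.

**(H1) Orders and independence.** Let $a_{j,0}=a_j$ and $a_{j,k+1}=\dot a_{j,k}+a_{j,k}A$. There are integers $r_j\ge1$ such that $a_{j,k}$ is Lipschitz for $k<r_j$ and $a_{j,k}B=0$ for $k<r_j-1$. The matrix $M(t)$ with rows $a_{j,r_j-1}B$ is such that $MM^\top$ is uniformly positive definite.

**(H2) Convexity.** As a function of $u\in L^2$, the cost is strongly convex and has a Lipschitz gradient.

**(H3) Strict admissibility.** For some $\delta\in(0,1]$, we have $b_j^\pm\ge\delta$. One of the two bounds on an output may be absent.

Any of the terminal conditions $y_j^{(k)}(1)=0$, $k<r_j$, may be added to (2).

Hypothesis (H1) is the usual regularity condition for constraints of orders $r_j$. For constant matrices and one output, it holds as soon as the control influences that output. Hypothesis (H2) holds for convex quadratic costs with bounded coefficients and a uniformly positive control weight. A problem with a drift or nonzero boundary data takes the above form once a strictly admissible process is subtracted. We assume that such a process and the constants in the hypotheses are known.

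### B. Reduction to a chain of integrators

By (H1), $y_j^{(k)}=a_{j,k}x$ for $k<r_j$, and

$$v_j:=y_j^{(r_j)}=a_{j,r_j}x+(Mu)_j,\qquad 1\le j\le p.\tag{3}$$

Let $v_{p+1},\dots,v_m$ be the coordinates of $u$ along a measurable orthonormal basis of $\ker M(t)$. The map $u\mapsto v$ is an isomorphism of $L^2$: to invert it, express $u$ in terms of $(x,v)$ and integrate (2a).

We write $J(v)$ for the cost, $m_J$ for its modulus of strong convexity, $M_J$ for the Lipschitz constant of $\nabla J$, and $\kappa=M_J/m_J$. Evaluating $\nabla J$ takes one integration of the state and one of the co-state.

In the variable $v$, the admissible set is a product over the components. We apply gradient projection, so the whole difficulty lies in projecting onto one factor. Fix an order $r$ and a set $\mathcal K\subset\{0,\dots,r-1\}$, and let

$$H=\{z\in W^{r,2}(0,1):\ z^{(k)}(0)=0\ \ (k<r),\quad z^{(k)}(1)=0\ \ (k\in\mathcal K)\},\tag{4}$$

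with the Hilbert norm $\|z\|=\|z^{(r)}\|_{L^2}$. For finite $\mathcal T$, the projection of $g\in L^2$ is given by

$$(\mathscr C)\qquad\min_{z\in H}\ F_1(z)=\tfrac12\int_0^1|z^{(r)}-g|^2dt\quad\text{subject to}\quad \ell_iz\le b_i,\ \ 1\le i\le n.\tag{5}$$

Here $\ell_iz=\pm z(t_i)$, $0\le t_1\le\dots\le t_n\le1$ and $b_i\ge\delta$. Each $\ell_i$ has norm at most $1$. We write $\ell=(\ell_i):H\to\mathbb R^n$ and $\|g\|=\|g\|_{L^2}$. Repeating a constraint if necessary, we assume $n\ge3$.

### C. The spring method

Operations on vectors are componentwise, and a vector is identified with a diagonal matrix when convenient. For stiffnesses $D\in(0,\infty)^n$, set

$$K_D=I+\ell^*D\ell,\qquad P(D)=D^{1/2}\ell K_D^{-1}\ell^*D^{1/2},\qquad\sigma_i(D)=P(D)_{ii}.\tag{6}$$

The number $\sigma_i(D)$ is the *leverage* of spring $i$. The method uses the parameters

$$\alpha=\frac1{4\log n}\le\frac14,\qquad\beta=c_0^2\alpha^5,\tag{7}$$

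where $c_0\in(0,1)$ is a small constant that depends only on $r$.

An iterate consists of $z\in H$ with slacks $s=b-\ell z>0$, multipliers $\lambda>0$ and a scalar $\mu>0$. Given a cost $F$, the procedure $\mathrm{Step}(F)$ first computes

$$w=\lambda s/\mu,\qquad D=\lambda/s,\qquad D'=Dw^{-2\alpha},\tag{8a}$$
$$\tau=1/n+\sigma(D'),\qquad\rho=\log(w/\tau).\tag{8b}$$

It then finds the solution $z^+$ of the constraint-free problem

$$(\mathscr Q)\qquad\min_{\varphi\in H}\ F(\varphi)+\sum_i\Big[\lambda_i\big(1-\tfrac14\rho_i\big)\ell_i\varphi+\tfrac12D_i(\ell_i\varphi-\ell_iz)^2\Big],\tag{8c}$$

and replaces $(z,\lambda)$ by $(z^+,\lambda^+)$, where

$$\lambda^+=\lambda\big(1-\tfrac14\rho\big)+D\,\ell(z^+-z).\tag{8d}$$

The optimality condition of $(\mathscr Q)$ is

$$\nabla F(z^+)+\ell^*\lambda^+=0.\tag{9}$$

---

**Algorithm 1.** Solution of $(\mathscr C)$ to accuracy $\varepsilon$

---

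**data:** $z=0$, $\ \mu=\beta\delta^2$, $\ \lambda_i=\lambda_i^0:=\beta\delta^2/(nb_i)$, $\ F_0(\varphi)=\tfrac12\|\varphi\|^2-\sum_i\lambda_i^0\ell_i\varphi$

1. **while** $\mu<(1+\|g\|)^2/\beta^2$ **do** $\mathrm{Step}(F_0)$, then $\mu\leftarrow e^{\beta}\mu$
2. **while** $\mu>\varepsilon^2/(6n)$ **do** $\mathrm{Step}(F_1)$, then $\mu\leftarrow e^{-\beta}\mu$
3. **return** $z$

---

We count each step as two constraint-free problems: a sweep with stiffnesses $D'$ gives the leverages, and a sweep with stiffnesses $D$ gives $z^+$. All other operations act on each instant separately.

In Sections III to V, the letter $C$ and the constants implied by $O(\cdot)$ depend only on $r$.

## III. THE PROBLEM WITHOUT STATE CONSTRAINT

The energy associated with $K_D$ is

$$E_D(z)=\langle z,K_Dz\rangle=\int_0^1|z^{(r)}|^2dt+\sum_iD_iz(t_i)^2.$$

By (6), $0\preceq P(D)\preceq I$ and

$$\sigma_i(D)=D_i\sup_{z\ne0}\frac{z(t_i)^2}{E_D(z)}\le\min\{1,D_i\}.\tag{10}$$

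In particular, $1/n\le\tau_i\le2$. We write $\langle v,v'\rangle_\tau=\sum_i\tau_iv_iv_i'$, and $\|\cdot\|_\tau$ for the associated vector and operator norms. The next lemma collects standard properties of leverages (compare [9]).

**Lemma 3.1:** Let $\tau(D')=1/n+\sigma(D')$, and define

$$S_{ij}=P(D')_{ij}^2/\tau_i,\qquad\Lambda=\operatorname{diag}(\sigma(D')/\tau)-S.$$

Then $\Lambda$ is self-adjoint for $\langle\cdot,\cdot\rangle_\tau$, its spectrum lies in $[0,1]$, and $\|\Lambda v\|_\infty\le2\|v\|_\infty$. For all $v\in\mathbb R^n$,

$$\|\log\tau(D'e^v)-\log\tau(D')-\Lambda v\|_\infty\le5\|v\|_\infty^2.\tag{11}$$

*Proof:* Write $P=P(D')$. The matrix $(P_{ij}^2)$ is positive semidefinite by Schur's product theorem. Its row sums are $(P^2)_{ii}\le\sigma_i$. Hence

$$0\preceq\operatorname{diag}\sigma-(P_{ij}^2)\preceq\operatorname{diag}\tau,$$

and the assertions on $\Lambda$ follow. Differentiating (6) gives $\partial\sigma_i/\partial\log D'_j=\sigma_i\mathbf 1_{i=j}-P_{ij}^2$. Thus $\Lambda$ is the Jacobian of $\log\tau$ with respect to $\log D'$.

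Let $\|v\|_\infty\le1$ and $K(t)=K_{D'e^{tv}}$. Then $-K\preceq\dot K\preceq K$ and $0\preceq\ddot K\preceq K$. Therefore $q=\ell_iK^{-1}\ell_i^*$ satisfies $|\dot q|\le q$ and $|\ddot q|\le3q$. Since $\sigma_i=D_i'e^{tv_i}q$, we get $|\dot\sigma_i|\le2\sigma_i$ and $|\ddot\sigma_i|\le6\sigma_i$. The second derivative of $\log\tau_i$ is thus bounded by $10$ for all $t$, and Taylor's formula gives (11). ■

**Proposition 3.1:** Let $z^\circ$ be the unconstrained minimizer of $F_1$. Given $\ell z^\circ$, a step can be carried out in $O(n)$ real operations, logarithms and exponentials included, and in $O(\log n)$ parallel time.

*Proof:* Take $\varphi$ as the unknown in the first loop and $\varphi-z^\circ$ in the second. The cost is half the squared norm of the unknown plus quadratic functions of its values at the $t_i$.

Fix the derivatives of order less than $r$ at $0$, at $1$ and at the distinct $t_i$. Between consecutive instants, the minimizer is the Hermite interpolant. The free nodal derivatives then solve a positive definite block tridiagonal system, with blocks of size at most $r$. Each nonzero $\sigma_i/D_i$ is a diagonal entry of the inverse matrix.

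Eliminating every other block leaves a system of the same form and of half the size. Its solution and the tridiagonal band of its inverse give those of the original system by local formulas. This classical recursion, known as cyclic reduction, has the stated cost. Eliminating the blocks in chronological order instead is the Riccati sweep. ■

## IV. ANALYSIS FOR A BEAM ON SPRINGS

Polynomials of degree less than $r$ have no bending energy. We first show that springs of total leverage $r+1$ hold all of them in place.

**Lemma 4.1:** Let $\mathcal I$ be a set of indices with $\sum_{i\in\mathcal I}\sigma_i(D)\ge r+1$. Let $\Delta$ be the smallest interval containing the corresponding $t_i$, and $h$ its length. Then $h>0$ and, for $z\in H$ and $0\le k<r$,

$$\|z^{(k)}\|^2_{L^\infty(\Delta)}\le Ch^{2(r-k)-1}\Big(\int_\Delta|z^{(r)}|^2dt+\sum_{i\in\mathcal I}D_iz(t_i)^2\Big).\tag{12}$$

*Proof:* **A trace inequality.** Let $V\subset H$ be a closed subspace of codimension at most $r$. Let $(\varphi_k)$ be an orthonormal basis of its orthogonal complement, both notions being taken for $E_D$. By (10),

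$$\sigma_i=D_i\sum_k\varphi_k(t_i)^2+D_i\sup_{z\in V\setminus\{0\}}\frac{z(t_i)^2}{E_D(z)}.$$

Since $\sum_iD_i\varphi_k(t_i)^2\le1$ for each $k$, summation over $\mathcal I$ yields

$$1\le\sum_{i\in\mathcal I}D_i\sup_{z\in V\setminus\{0\}}\frac{z(t_i)^2}{E_D(z)}.\tag{13}$$

If $\Delta$ were a point, the subspace of functions vanishing there would contradict (13). Hence $h>0$.

**Choice of nodes.** Choose $x_1,\dots,x_{r-1}\in\Delta$ so as to minimize

$$\Theta=\sum_{i\in\mathcal I}D_i\,\omega(t_i)^2,\qquad\omega(t)=\prod_{j=1}^{r-1}(t-x_j).$$

For $r=1$, we have $\omega=1$. Given $z\in H$, there is a unique polynomial $\pi_z$ of degree less than $r$ such that $z-\pi_z$ vanishes at the $x_j$, with multiplicities, and $(z-\pi_z)^{(r-1)}$ vanishes at the left end of $\Delta$. The Hermite remainder formula and the Cauchy–Schwarz inequality give

$$|z(t)-\pi_z(t)|\le|\omega(t)|\,h^{1/2}\|z^{(r)}\|_{L^2(\Delta)},\qquad t\in\Delta.\tag{14}$$

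Taking $V=\{z:\pi_z=0\}$ in (13), we obtain $h\Theta\ge1$.

**Polynomials.** Let $\pi\ne0$ have degree less than $r$. For a complex root $\zeta$ of $\pi$, let $\tilde x$ be the point of $\Delta$ nearest to $\zeta$. For $t\in\Delta$, both $|t-\tilde x|$ and $|\tilde x-\zeta|$ are at most $|t-\zeta|$. Hence, for $t,t'\in\Delta$,

$$|t-\tilde x|\,|t'-\zeta|\le|t-\tilde x|\,(h+|\tilde x-\zeta|)\le2h\,|t-\zeta|.$$

Multiply over the roots, and add arbitrary points of $\Delta$ to have $r-1$ nodes. Their nodal polynomial $\tilde\omega$ satisfies $|\tilde\omega(t)|\,|\pi(t')|\le(2h)^{r-1}|\pi(t)|$. By minimality of $\Theta$,

$$\Theta\,\|\pi\|_{L^\infty(\Delta)}^2\le(2h)^{2r-2}\sum_{i\in\mathcal I}D_i\pi(t_i)^2.\tag{15}$$

**Conclusion.** By (14),

$$\sum_{i\in\mathcal I}D_i\pi_z(t_i)^2\le2\sum_{i\in\mathcal I}D_iz(t_i)^2+2h\Theta\,\|z^{(r)}\|_{L^2(\Delta)}^2.$$

Insert this in (15), divide by $\Theta$ and use $1/\Theta\le h$. Together with (14) and $|\omega|\le h^{r-1}$, this proves (12) for $k=0$. The other cases follow from the scaled Sobolev inequality

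$$h^k\|z^{(k)}\|_{L^\infty(\Delta)}\le C\big(\|z\|_{L^\infty(\Delta)}+h^{r-1/2}\|z^{(r)}\|_{L^2(\Delta)}\big).\qquad■$$

We now measure distance by leverage. Given $\tau=1/n+\sigma(D')$, let

$$\theta_i=\sum_{j\le i}\tau_j,\qquad d_{ij}=|\theta_i-\theta_j|.$$

**Proposition 4.1:** Assume that

$$e^{-1}D'\le D\le eD'.\tag{16}$$

Then, for every $i$,

$$\sum_jP(D)_{ij}^2\,(1+d_{ij})^4\le C\tau_i.\tag{17}$$

*Proof:* Let $z=D_i^{1/2}K_D^{-1}\ell_i^*$ be the response to a load at $t_i$. Then $P(D)_{ij}^2=D_jz(t_j)^2$. By (10) and (16),

$$E_D(z)=\sigma_i(D)\le e^2\sigma_i(D')\le e^2\tau_i.\tag{18}$$

This bounds the term $j=i$.

Cut the indices $i+1,\dots,n$ into consecutive groups $\mathcal I_1,\mathcal I_2,\dots$, closing a group as soon as the sum of its $\sigma_j(D')$ reaches $r+1$. Only the last group may be incomplete. For $j\in\mathcal I_\nu$, we have $d_{ij}\le(r+2)\nu+2$.

Consider a complete group $\mathcal I_\nu$, with interval $\Delta_\nu$ of length $h$. Define its energy and the energy beyond it by

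$$X_\nu=\int_{\Delta_\nu}|z^{(r)}|^2dt+\sum_{j\in\mathcal I_\nu}D_jz(t_j)^2,$$

$$Y_\nu=\int_{\max\Delta_\nu}^1|z^{(r)}|^2dt+\sum_{j>\max\mathcal I_\nu}D_jz(t_j)^2.$$

With $Y_0=E_D(z)$, we have $X_\nu\le Y_{\nu-1}-Y_\nu$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on the left of $\Delta_\nu$ and to $1$ on its right, with $|\chi^{(k)}|\le Ch^{-k}$ for $k\le r$. Then $\chi z\in H$ and $\chi(t_i)=0$, so that $\langle\chi z,K_Dz\rangle=0$. This reads

$$Y_\nu=-\int_{\Delta_\nu}z^{(r)}(\chi z)^{(r)}dt-\sum_{j\in\mathcal I_\nu}D_j\chi(t_j)z(t_j)^2.$$

Lemma 4.1 for $D'$, condition (16) and Leibniz's formula give $\|(\chi z)^{(r)}\|^2_{L^2(\Delta_\nu)}\le CX_\nu$. Therefore

$$Y_\nu\le CX_\nu\le C(Y_{\nu-1}-Y_\nu),$$

that is, $Y_\nu\le qY_{\nu-1}$ with $q=C/(C+1)<1$. For every group, complete or not, it follows that

$$\sum_{j\in\mathcal I_\nu}P(D)_{ij}^2\le Y_{\nu-1}\le e^2q^{\nu-1}\tau_i.$$

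Since $\sum_\nu\nu^4q^\nu$ converges, the indices $j>i$ contribute at most $C\tau_i$ to (17). The indices $j<i$ are treated in the same way, with the cutoff reversed. ■

## V. ANALYSIS FOR A CHAIN OF INTEGRATORS

Assume (16), and define

$$R=\tau^{-1/2}P(D)\,\tau^{1/2},\qquad U=(1-2\alpha)I-2R,\qquad G=\tfrac34I+\tfrac14\Lambda U.\tag{19}$$

We shall see that a step changes the residual $\rho$ into $G\rho$, up to small errors. We therefore need a norm in which $G$ contracts and which is close to the maximum norm. For $0<\gamma\le1$, let

$$\Omega_k=\operatorname{diag}_j\big((1+\gamma d_{kj})^{-1}\big),\qquad[v]_\tau=\max_k\|\Omega_kv\|_\tau.$$

As $\tau_j\le2$, the indices whose $\theta_j$ lie in a given unit interval have total weight at most $3$. Hence

$$\sum_j\tau_j(1+\gamma d_{kj})^{-2}\le12/\gamma.\tag{20}$$

**Lemma 5.1:** There are constants $C_1,C_2\ge1$, depending only on $r$, such that for $\gamma=\alpha/(16C_1)$ the norm

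$$\mathcal N_\tau(v)=[v]_\tau+\frac{\alpha}{32C_2}\|v\|_\infty$$

satisfies, whenever (16) holds,

$$\mathcal N_\tau(Gv)\le(1-\alpha/32)\,\mathcal N_\tau(v).\tag{21}$$

Moreover, $\sum_j|R_{ij}|\le C$ for every $i$.

*Proof:* **Consequences of localization.** Let $\Gamma_{ij}=|P_{ij}|(\tau_j/\tau_i)^{1/2}$, where $P$ is either $P(D)$ or $P(D')$. Proposition 4.1 applies to both. The first choice of $\Gamma$ dominates $R$ entrywise. The second dominates $S$, because $|P(D')_{ij}|\le(\tau_i\tau_j)^{1/2}$.

By the Cauchy–Schwarz inequality, (17), and (20) with $\gamma=1$,

$$\sum_j\Gamma_{ij}(1+d_{ij})\le C.\tag{22}$$

This proves the last assertion of the lemma. In the same way, for every $\gamma\in(0,1]$,

$$\sum_j\Gamma_{ij}|v_j|\le\Big(\tau_i^{-1}\sum_jP_{ij}^2(1+\gamma d_{ij})^2\Big)^{1/2}\|\Omega_iv\|_\tau\le C[v]_\tau.\tag{23}$$

**Contraction in $\|\cdot\|_\tau$.** Both $R$ and $\Lambda$ are self-adjoint for $\langle\cdot,\cdot\rangle_\tau$, with spectra in $[0,1]$. Thus

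$$\|2\Lambda-I\|_\tau\le1,\qquad\|U\|_\tau\le1+2\alpha,\qquad\|I+U\|_\tau\le2(1-\alpha).$$

It follows that

$$\langle v,\Lambda Uv\rangle_\tau\le\tfrac12\langle v,Uv\rangle_\tau+\tfrac12\|v\|_\tau\|Uv\|_\tau\le\tfrac14\|(I+U)v\|_\tau^2\le(1-\alpha)^2\|v\|_\tau^2.$$

Consequently,

$$\|G\|_\tau^2\le\frac{9+6(1-\alpha)^2+(1+2\alpha)^2}{16}=1-\frac\alpha2+\frac{5\alpha^2}8\le1-\frac\alpha4,$$

and $\|G\|_\tau\le1-\alpha/8$.

**Contraction in $[\cdot]_\tau$.** We conjugate by the slowly varying weights $\Omega_k$, in the manner of Combes and Thomas [17]. By the triangle inequality,

$$\Big|\frac{1+\gamma d_{kj}}{1+\gamma d_{ki}}-1\Big|\le\gamma d_{ij}.$$

Each of $\Omega_kR\Omega_k^{-1}-R$ and $\Omega_kS\Omega_k^{-1}-S$ is thus dominated entrywise by a matrix $(\gamma\Gamma_{ij}d_{ij})$. That matrix is self-adjoint for $\langle\cdot,\cdot\rangle_\tau$, so its norm is at most its largest row sum, which is $O(\gamma)$ by (22).

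Diagonal matrices commute with $\Omega_k$. Hence $\|\Omega_kG\Omega_k^{-1}-G\|_\tau\le C_1\gamma$, with $C_1\ge1$ independent of $\gamma$ and $k$. The choice $\gamma=\alpha/(16C_1)$ gives

$$[Gv]_\tau\le(1-\alpha/16)[v]_\tau.\tag{24}$$

**Maximum norm.** Write

$$G=\operatorname{diag}\Big(\frac34+\frac{1-2\alpha}4\,\frac{\sigma(D')}\tau\Big)-\frac{1-2\alpha}4S-\frac12\Lambda R.$$

The diagonal term has entries in $[0,1-\alpha/2]$. By (23) and Lemma 3.1, there is $C_2\ge1$ such that

$$\|Gv\|_\infty\le(1-\alpha/2)\|v\|_\infty+C_2[v]_\tau.$$

Multiplying by $\alpha/(32C_2)$ and adding (24), we obtain (21). ■

Two more properties of this norm are needed. First, by (20),

$$C^{-1}\alpha\|v\|_\infty\le\mathcal N_\tau(v)\le C\alpha^{-1/2}\|v\|_\infty.\tag{25}$$

Second, if $\|\log(\tau^+/\tau)\|_\infty\le\vartheta$, the distances built from $\tau^+$ are at least $e^{-\vartheta}d_{ij}$, so that

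$$\mathcal N_{\tau^+}(v)\le e^{3\vartheta/2}\mathcal N_\tau(v).\tag{26}$$

We call an iterate $(z,\lambda,\mu)$ *centered* if $s>0$, $\lambda>0$ and $\mathcal N_\tau(\rho)\le c_0\alpha^{7/2}$.

**Proposition 5.1:** The following holds if $c_0$ is small enough, depending only on $r$. Let $(z,\lambda,\mu)$ be centered, let $F\in\{F_0,F_1\}$, and assume that $f=\nabla F(z)+\ell^*\lambda$ satisfies $\|f\|\le\beta\sqrt\mu$. Then $(z^+,\lambda^+,e^{\pm\beta}\mu)$ is centered.

*Proof:* All remainders are measured in the maximum norm, and their constants do not depend on $c_0$. By (25),

$$\|\rho\|_\infty\le Cc_0\alpha^{5/2}=C\sqrt\beta\le1.$$

Since $w=\tau e^\rho$, we have $|\log w_i|\le1+\log n\le2\log n$. Thus $|2\alpha\log w_i|\le1$, and (16) holds.

**Relative increments.** Write $\lambda^+=\lambda(1+\xi)$ and $s^+=s(1+\zeta)$. Equation (8d) means that $\xi+\zeta=-\rho/4$. As the Hessian of $F$ is the identity, (9) gives

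$$K_D(z^+-z)=\tfrac14\ell^*(\lambda\rho)-f.$$

Using $\lambda=(\mu wD)^{1/2}$ and $s=(\mu w/D)^{1/2}$, we find

$$\zeta=-\tfrac14w^{-1/2}P(D)w^{1/2}\rho+s^{-1}\ell K_D^{-1}f.$$

The matrix $w^{-1/2}P(D)w^{1/2}$ has entries $R_{ij}e^{(\rho_j-\rho_i)/2}$. For the last term, the Cauchy–Schwarz inequality, $K_D\succeq I$ and (18) yield

$$s_i^{-1}|\ell_iK_D^{-1}f|\le\Big(\frac{\sigma_i(D)}{\mu w_i}\Big)^{1/2}\|f\|\le C\beta.$$

The absolute row sums of $R$ are bounded, so

$$\zeta=-\tfrac14R\rho+O(\beta),\qquad\xi=-\tfrac14(I-R)\rho+O(\beta).$$

Both vectors are $O(\sqrt\beta)$. For small $c_0$, their entries are at most $1/2$ in absolute value. In particular, $s^+>0$ and $\lambda^+>0$.

**New residual.** Taking logarithms in (8a), with $\mu^+=e^{\pm\beta}\mu$, we get

$$\log(w^+/w)=-\tfrac14\rho+O(\beta),\qquad\log(D^+/D)=-\tfrac14(I-2R)\rho+O(\beta).$$

The increment of $\log D'$ is therefore $-\tfrac14U\rho+O(\beta)$, which is $O(\sqrt\beta)$. By Lemma 3.1,

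$$\log(\tau^+/\tau)=-\tfrac14\Lambda U\rho+O(\beta)=O(\sqrt\beta).$$

Hence $\rho^+=G\rho+O(\beta)$. From (21), (25) and (26),

$$\begin{aligned}\mathcal N_{\tau^+}(\rho^+)&\le e^{C\sqrt\beta}\Big[(1-\alpha/32)\,c_0\alpha^{7/2}+C\alpha^{-1/2}\beta\Big]\\&\le c_0\alpha^{7/2}\,e^{Cc_0\alpha}\,\big(1-\alpha/32+Cc_0\alpha\big).\end{aligned}$$

This is at most $c_0\alpha^{7/2}$ as soon as $2Cc_0\le1/32$. ■

**Theorem 5.1:** For every order $r\ge1$, there are constants $c_0$ and $C$ with the following property. Let the $n\ge3$ instants, the signs, the bounds $b_i\ge\delta$ and the datum $g\in L^2$ be arbitrary, and let $\delta,\varepsilon\in(0,1]$. Then Algorithm 1 stops after at most

$$C\,\log^5n\ \log\frac{n(1+\|g\|)}{\delta\varepsilon}\tag{27}$$

steps. It returns a strictly admissible $z$ with $\|z-z^*\|\le\varepsilon$, where $z^*$ is the solution of $(\mathscr C)$.

*Proof:* **Initial point.** At the start, $s=b$ and $w_i=1/n$. By (10),

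$$\sigma_i(D')\le D_i'=\frac{e^{1/2}\beta\delta^2}{nb_i^2}\le\frac{2\beta}n.$$

Thus $\|\rho\|_\infty\le2\beta$. By (25), the initial point is centered if $c_0$ is small.

**Induction.** The defect $f$ of Proposition 5.1 vanishes at the first step, by the definition of $F_0$. By (9), it vanishes at all later steps, except possibly the first step of the second loop. There,

$$f=\nabla F_1(z)-\nabla F_0(z)=\ell^*\lambda^0-z^\circ.$$

We have $\|\ell^*\lambda^0\|\le\sum_i\lambda_i^0\le1$ and $\|z^\circ\|\le\|g\|$. The exit test of the first loop then gives $\|f\|\le\beta\sqrt\mu$. All iterates are therefore centered.

**Accuracy.** The second loop starts with $\mu\ge1$, so it runs at least once. At the end, $z-z^\circ=-\ell^*\lambda$. As $z$ is admissible, $\langle z^*-z^\circ,z-z^*\rangle\ge0$. Using $w_i\le2e<6$, we obtain

$$\|z-z^*\|^2\le\langle z-z^\circ,z-z^*\rangle=\sum_i\lambda_i(\ell_iz^*-\ell_iz)\le\sum_i\lambda_is_i\le6n\mu\le\varepsilon^2.$$

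**Number of steps.** Each step moves $\log\mu$ by $\beta$. The total displacement is $O\big(\log(n(1+\|g\|)/(\beta\delta\varepsilon))\big)$. Since $1/\beta=O(\log^5n)$, this gives (27). ■

The spacing of the instants does not appear in (27), and neither does any property of $z^*$.

## VI. ANALYSIS FOR THE GENERAL PROBLEM

Let $R_0=1+2\|\nabla J(0)\|/m_J$. For finite $\mathcal T$, we run the classical gradient projection method, with Algorithm 1 as projector.

---

**Algorithm 2.** Solution of $(\mathscr P)$ to accuracy $\varepsilon$

---

**data:** $v=0$. **Repeat** $\lceil\kappa\log(2R_0/\varepsilon)\rceil$ times:

1. Compute $g=v-\nabla J(v)/M_J$.
2. For $j\le p$, apply Algorithm 1 to output $j$, with datum $g_j$ and accuracy $\varepsilon/(2\kappa\sqrt p)$. Set $v_j=z^{(r_j)}$.
3. For $j>p$, set $v_j=g_j$.

---

Errors are measured on $v$, in $L^2$. Up to constants of the system, they bound the $L^2$ error on the control and the uniform error on the state.

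**Theorem 6.1:** Assume (H1)–(H3), and let $0<\varepsilon\le1/2$.

1) Let $\mathcal T$ consist of $N\ge2$ arbitrary instants. Then Algorithm 2 returns an admissible $v$ within $\varepsilon$ of the optimum. It uses $\lceil\kappa\log(2R_0/\varepsilon)\rceil$ gradient evaluations and at most

$$C\,p\,\kappa\,\log^5N\ \log^2\frac{Np\kappa R_0}{\delta\varepsilon}\tag{28}$$

constraint-free linear-quadratic problems, where $C$ depends only on $\max_jr_j$.

2) Let $\mathcal T=[0,1]$, and let the bounds be Hölder continuous, with known constants. Then a control that satisfies (2b) at all times, and is within $\varepsilon$ of the optimum, is obtained with $O(\log(1/\varepsilon))$ gradient evaluations and $O(\log^7(1/\varepsilon))$ constraint-free linear-quadratic problems. Each of these has $\varepsilon^{-O(1)}$ point costs. The constants depend on the problem but not on $\varepsilon$.

*Proof:* **Case 1.** Let $v_{\mathcal T}$ be the optimum. Since $J(v_{\mathcal T})\le J(0)$, strong convexity gives $\|v_{\mathcal T}\|\le R_0$.

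The map $v\mapsto v-\nabla J(v)/M_J$ has Lipschitz constant $1-1/\kappa$. Its composition with the projection onto the admissible set fixes $v_{\mathcal T}$. By Theorem 5.1, each computed projection is admissible and has error at most $\varepsilon/(2\kappa)$. After $k$ passes, we thus have

$$\|v-v_{\mathcal T}\|\le(1-1/\kappa)^kR_0+\varepsilon/2.$$

This is at most $\varepsilon$ at the end. It also shows that $\|v\|\le3R_0$ and $\|g\|\le4R_0$ throughout. Applying (27) with $n\le2N$ to each projection gives (28).

**Case 2.** Here constants may depend on the problem. Apply Case 1 with accuracy $\varepsilon/2$ on the uniform grid of $N$ points. Let $v$ be the result, $v_N$ the optimum on the grid, and $v^*$ the optimum for $\mathcal T=[0,1]$.

On the ball of radius $R_0+1$, the outputs are uniformly Hölder with exponent $1/2$. Let $a\in(0,1/2]$ be a Hölder exponent of the bounds. An element of this ball that is admissible on the grid violates (2b) by at most $\vartheta=CN^{-a}$. By (H3), dividing it by $1+\vartheta/\delta$ makes it admissible on $[0,1]$. This preserves the terminal conditions and moves it by $O(\vartheta)$.

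Let $\hat v$ and $\hat v_N$ be obtained in this way from $v$ and $v_N$. Since $v^*$ is admissible on the grid,

$$\tfrac12m_J\|v^*-v_N\|^2\le J(v^*)-J(v_N)\le J(\hat v_N)-J(v_N)\le C\vartheta.$$

Hence $\|\hat v-v^*\|\le\varepsilon/2+CN^{-a/2}$. It remains to take $N$ of order $\varepsilon^{-2/a}$ in (28). ■

Both models analyzed in [1] reduce to a chain of order one. For the hybrid vehicle, let $z$ be the deviation of the charge from its initial value. The fuel consumption is then $\int(\dot z-g)^2dt$, where $-g$ is the power demand, and the demand no longer needs to be monotone. For the rope, the same form follows by completing the square. Theorem 6.1 also covers position bounds on a double integrator, several storage devices with their own actuators and a coupled cost, and third-order constraints whose contact points accumulate.

We finally show why we use springs instead of adding one pin at a time.

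**Proposition 6.1:** For every $r$, there is an instance of $(\mathscr P)$ with cost $F_1$, $\mathcal T=[0,1]$ and a Lipschitz bound, which satisfies (H1)–(H3) and has the following property. Any minimizer of $F_1$ under conditions on the values of $z$ at $k$ instants is at distance at least $c(k+1)^{-r}$ from the optimum, where $c>0$ depends only on $r$.

*Proof:* Take $\mathcal K=\emptyset$, and define $\psi\in H$ by $\langle\psi,\varphi\rangle=\int_{1/2}^1\varphi\,dt$. Then $\psi$ is increasing, $\psi(1/2)>0$, and $\psi^{(r)}(t)=(1-t)^r/r!$ on $[1/2,1]$. Let $g=2\psi^{(r)}$ and impose $z\le\max\{\psi,\psi(1/2)\}$. The optimum is $\psi$, because every admissible $z$ satisfies

$$\langle\nabla F_1(\psi),z-\psi\rangle=\int_{1/2}^1(\psi-z)\,dt\ge0.$$

If $z$ is a minimizer under conditions at $k$ instants, then $z-2\psi$ is orthogonal to all functions vanishing at these instants. Its derivative of order $r$ is thus a polynomial of degree less than $r$ between them. On a piece of $[1/2,1]$ of length $h$, the squared $L^2$ norm of $(z-\psi)^{(r)}$ is therefore at least a constant times $h^{2r+1}$. Summing over at most $k+1$ pieces and using convexity gives the claim. ■

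A method that adds one pin per subproblem, and returns the pinned minimizer, thus needs at least of order $\varepsilon^{-1/r}$ subproblems to approximate the whole trajectory, however it places the pins.

## VII. CONCLUSIONS AND FUTURE WORKS

Under (H1)–(H3), the aim set in [1] can be reached for any state dimension and any constraint order. A polylogarithmic number of constraint-free problems yields the whole optimal trajectory, with no information on the active constraints. For a chain of integrators, the method also has nearly linear work and polylogarithmic parallel time.

The result is a worst-case bound in exact arithmetic. We have not optimized the constants or the powers of the logarithms, and we report no numerical tests. The short steps used in the proof are likely to be too cautious in practice.

The main restriction is the independence required by (H1). When a bound on the control or on a velocity is active along an arc, a displacement can cross that arc without being damped, and the argument of Proposition 4.1 does not apply. We do not know whether a polylogarithmic bound holds for such combined constraints in general. Nonconvex problems are also outside the present analysis.
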